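\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\CSD}{D_{CS}[Q\|P]}
\newcommand{\KLD}{D_{\mathrm{KL}}[Q\|P]}

\begin{document}

\title{A Short Proof of the Codelength Bounds\\ for Causal Rejection Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rejection sampler simulates a channel by transmitting the index $K$ of the sample it accepts.
Goc and Flamich showed that for a target $Q$ and a proposal $P$, every causal rejection sampler has $\Ent[K]\ge\CSD$, where $D_{CS}$ is the channel simulation divergence, and that greedy rejection sampling has $\Ent[K]\le\CSD+\log_2(e+1)$.
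We give short, self-contained proofs of both bounds, with the same sharp constant and no finiteness assumptions.
The lower bound is a union bound followed by Gibbs' inequality.
For the upper bound, we cut the area under the width function into rectangles and caps and apply the log-sum inequality.
The rectangles account for the $e$ in the constant, and the caps for the $1$.
\end{abstract}

\section{Introduction}
\noindent
Suppose that Alice and Bob can both read a sequence $X_1,X_2,\dots$ of i.i.d.\ samples from a proposal distribution $P$, and that Alice wants Bob to hold a sample from a target distribution $Q$.
She can achieve this by choosing an index $K$ with $X_K\sim Q$ and sending it to him.
This approach to one-shot channel simulation underlies the greedy rejection sampler (GRS, Algorithm~\ref{alg:grs}) of Harsha et al.\ \cite{harsha}, which Flamich and Theis \cite{adaptive} extended to general spaces.

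Goc and Flamich \cite{goc} determined the least possible entropy of the index up to an additive constant.
Their main result \cite[Thms.~V.1 and V.2]{goc} is
\begin{equation}
\CSD\le\Ent[K]\le\CSD+\log_2(e+1),
\label{eq:main}
\end{equation}
where the first inequality holds for every causal rejection sampler (CRS) and the second for GRS.
For the lower bound, they derive the convexity of $D_{CS}$ from an integral representation, run a recursion over the steps of a truncated sampler, and remove the truncation by a semicontinuity argument.
Their upper bound is an induction with a specially chosen potential.
An integral majorization theorem reduces the inductive step to an inequality in three variables, which is settled by a case analysis of its local maxima.
The final limit is taken under the assumption that $\Ent[K]<\infty$.

Later work has concentrated on a related quantity, the entropy of a channel's output given the common randomness.
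Flamich, Sriramu and Wagner \cite{redundancy} bounded it below by an average of $D_{CS}$, extending a result of Li and El Gamal \cite{sfrl}.
Flamich, Hill, Alajaji and Linder \cite[Thm.~4]{functional} recently simplified that proof.
Their argument, which can be adapted to the lower bound in (\ref{eq:main}), combines the bathtub principle with a double integral representation of $D_{CS}$ in terms of the inverse width function.
Matching upper bounds are known for standard rejection sampling \cite{ringtoss} and for the Poisson functional representation \cite{li,functional}.
These condition on the common randomness and do not bound $\Ent[K]$ for a fixed target.
For the upper bound in (\ref{eq:main}), we know of no earlier argument other than that of \cite{goc}.

\textit{Contributions.}
We prove (\ref{eq:main}) directly from the definitions, using only textbook inequalities.
\begin{itemize}
\item We obtain the lower bound from one union bound and Gibbs' inequality. It needs no convexity, integral representation or truncation, and it also covers non-causal samplers.
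\item We obtain the upper bound by splitting each probability $\Prob[K=k]$ into two parts. This removes the potential, the majorization theorem, the three-variable inequality and the finiteness assumption, and it explains the constant.
\end{itemize}

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{$r=dQ/dP$ and i.i.d.\ $X_1,X_2,\ldots\sim P$.}
$L_1\gets 0$\;
\For{$k=1,2,\dots$}{
$S_k\gets\int(r-L_k)_+\,dP$\;
Draw a fresh uniform $U_k$ from $(0,1)$\;
\If{$U_k\le (r(X_k)-L_k)_+/S_k$}{\KwRet{$X_k,k$}}
$L_{k+1}\gets L_k+S_k$\;
}
\caption{Greedy rejection sampling \cite{harsha,adaptive}.}
\label{alg:grs}
\end{algorithm}

\section{Background}
\noindent
\textit{Notation.}
Throughout, $Q\ll P$ are probability measures on a measurable space, and $r=dQ/dP$.
We write $x_+=\max\{x,0\}$ and $\KLD=\int r\log_2 r\,dP$.
For a random index $K$ we put $p_k=\Prob[K=k]$ and $\Ent[K]=-\sum_k p_k\log_2p_k$, and $\Ent_b$ is the binary entropy function.
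Entropies and divergences may be infinite.
A term $x\log_2(\cdot)$ is read as $0$ whenever $x=0$.

\textit{Standard inequalities.}
Besides Jensen's inequality, we use the two-term \emph{log-sum inequality} \cite[Thm.~2.7.1]{cover}: for $x_i,y_i\ge0$,
\begin{equation*}
(x_1+x_2)\log_2\frac{x_1+x_2}{y_1+y_2}\le x_1\log_2\frac{x_1}{y_1}+x_2\log_2\frac{x_2}{y_2}.
\end{equation*}
We also use \emph{Gibbs' inequality}: if $f$ and $g$ are probability densities on $(0,\infty)$ with values in $[0,1]$, then $-\int f\log_2f\le-\int f\log_2g$.
It follows by integrating $-f\ln f\le-f\ln g+g-f$, so either side may be infinite.

\textit{Causal rejection samplers.}
We use the model of \cite{liu,goc}.
\begin{definition}[Causal Rejection Sampler]
A CRS with proposal $P$ and target $Q$ consists of i.i.d.\ samples $X_1,X_2,\ldots\sim P$ and an almost surely finite, possibly randomized, stopping time $K$ for them such that $X_K\sim Q$.
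\end{definition}

\textit{Greedy rejection sampling.}
Algorithm~\ref{alg:grs} is the same as \cite[Alg.~1]{goc}, because $S_1=1$ and $S_k=Q(r\ge L_k)-L_kP(r\ge L_k)$.
The numbers $L_k$ and $S_k$ are deterministic, and their recursion defines them for all $k$.
We verify that GRS is a CRS in Lemma~\ref{lem:grs}.

\section{The Channel Simulation Divergence}
\begin{definition}[Channel Simulation Divergence \cite{goc}]
The width function of $Q$ and $P$ is $w(h)=P(r\ge h)$ for $h\ge0$, and
\begin{equation*}
\CSD=-\int_0^\infty w(h)\log_2w(h)\,dh .
\end{equation*}
\end{definition}
The function $w$ is non-increasing, with $w(0)=1$.
By Tonelli's theorem, for $t\ge0$,
\begin{align}
\int_0^tw(h)\,dh&=\int\min\{r,t\}\,dP,\label{eq:head}\\
\int_t^\infty w(h)\,dh&=\int(r-t)_+\,dP.\label{eq:tail}
\end{align}
In particular, $w$ is a probability density, and we let $H$ denote a random variable with this density.
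Nothing else about $w$ is needed to prove (\ref{eq:main}).

The following known comparison \cite[Lem.~IV.1]{goc} converts (\ref{eq:main}) into bounds in terms of relative entropy.
We do not use it below, but we prove it in the appendix for completeness.
\begin{lemma}
\label{lem:kl}
With $\kappa=\KLD$,
\begin{equation*}
\kappa\le\CSD\le\kappa+\log_2(\kappa+1)+1 .
\end{equation*}
\end{lemma}

\section{The Codelength Bounds}
\noindent
We begin with the lower bound.
We state it without causality, since this lets us reorder the samples.

\begin{theorem}
\label{thm:lower}
Let $X_1,X_2,\dots$ each have distribution $P$, and let $K$ be any random positive integer with $X_K\sim Q$, for instance the index returned by a CRS. Then
\begin{equation*}
\CSD\le\Ent[K].
\end{equation*}
\end{theorem}
\begin{proof}
Relabel the indices so that $p_1\ge p_2\ge\cdots$, first discarding those with $p_k=0$ if $K$ has infinite support.
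This affects neither the hypotheses nor $\Ent[K]$.
Fix an integer $n\ge1$ and put $A=\{r\ge n\}$.
If $K\le n$, then either $X_K\notin A$ or one of $X_1,\dots,X_n$ lies in $A$.
By the union bound and (\ref{eq:head}),
\begin{align}
\Prob[K\le n]&\le Q(A^c)+nP(A)\nonumber\\
&=\int\min\{r,n\}\,dP=\Prob\bigl[\lceil H\rceil\le n\bigr].
\label{eq:union}
\end{align}
Thus $K$ is stochastically at least as large as $\lceil H\rceil$.
Since $k\mapsto-\log_2p_k\in[0,\infty]$ is non-decreasing,
\begin{align*}
\Ent[K]=\Exp[-\log_2p_K]&\ge\Exp[-\log_2p_{\lceil H\rceil}]\\
&\ge\Exp[-\log_2w(H)]=\CSD.
\end{align*}
The second inequality is Gibbs' inequality, which applies because $h\mapsto p_{\lceil h\rceil}$ is a probability density on $(0,\infty)$.
\end{proof}

\textit{Remark.}
Bounds of the type (\ref{eq:union}) are familiar in sampling converses; see Liu and Verd\'u \cite{liu} and Block and Polyanskiy \cite[Lem.~32]{block}.
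Li \cite[proof of Thm.~10]{li} combines a similar covering bound with majorization for one particular channel.
The non-causal case of Theorem~\ref{thm:lower} was conjectured in \cite[Sec.~VII]{goc}.
We claim no priority for that extension, which the method of \cite{functional} also yields.

We now turn to GRS.
The distribution of its index is known \cite{adaptive,goc}, and we recall the derivation.

\begin{lemma}
\label{lem:grs}
Algorithm~\ref{alg:grs} stops almost surely. Its index satisfies $X_K\sim Q$ and
\begin{equation*}
\Prob[K\ge k]=S_k,\qquad p_k=\int_{L_k}^{L_{k+1}}w(h)\,dh .
\end{equation*}
\end{lemma}
\begin{proof}
Suppose that $\Prob[K\ge k]=S_k$, as is true for $k=1$.
The event $\{K\ge k\}$ is independent of $(X_k,U_k)$, so the measure $\Prob[K=k,X_k\in\cdot\,]$ has $P$-density
\begin{equation}
\min\{S_k,(r-L_k)_+\}=(r-L_k)_+-(r-L_{k+1})_+ .
\label{eq:slice}
\end{equation}
This includes the case $S_k=0$, where step $k$ is almost surely not reached.
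Integrating gives $p_k=S_k-S_{k+1}$.
Hence $\Prob[K\ge k+1]=S_{k+1}$, and (\ref{eq:tail}) gives the formula for $p_k$.

Next, $S_k=L_{k+1}-L_k=\int_{L_k}^\infty w$ tends to $0$, by the first expression if $(L_k)$ is bounded and by the second otherwise.
So $K$ is almost surely finite.
Summing (\ref{eq:slice}) shows that $X_K$ has a density that is at most $r$.
Both integrate to $1$, so $X_K\sim Q$.
\end{proof}

Thus $p_k$ is the area of a column of width $S_k$ under the graph of $w$.
The idea of the next proof is to cut this column into a rectangle and a cap, as in Fig.~\ref{fig:split}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.5cm,y=2.9cm,font=\small]
\fill[gray!20] (1,0) rectangle (2.6,0.3535);
\fill[gray!55] (1,0.3535) -- plot[domain=1:2.6] (\x,{exp(-0.4*\x)}) -- cycle;
\draw (1,0)--(1,0.6703);
\draw (2.6,0)--(2.6,0.3535)--(1,0.3535);
\draw[thick] plot[domain=0:4,samples=40] (\x,{exp(-0.4*\x)}) node[above] {$w(h)$};
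\draw[->] (0,0)--(4.3,0) node[right] {$h$};
\draw[->] (0,0)--(0,1.1);
\draw[dotted] (0,0.3535)--(1,0.3535);
\draw[dotted] (0,0.6703)--(1,0.6703);
\draw[<->] (0.6,0.3535)--(0.6,0.6703) node[midway,left] {$d_k$};
\node[left] at (0,1) {$1$};
\node[left] at (0,0.3535) {$m_k$};
\node[below] at (1,0) {$L_k$};
\node[below] at (2.6,0) {$L_k+S_k$};
\node at (1.8,0.17) {$b_k$};
\node at (1.35,0.45) {$c_k$};
\end{tikzpicture}
\caption{The $k$th column (schematic) consists of a rectangle of area $b_k$ and a cap of area $c_k$. The heights $d_k$ of the caps sum to at most $1$.}
\label{fig:split}
\end{figure}

\begin{theorem}
\label{thm:upper}
The index $K$ of Algorithm~\ref{alg:grs} satisfies
\begin{equation*}
\Ent[K]\le\CSD+\log_2(e+1).
\end{equation*}
\end{theorem}
\begin{proof}
We ignore indices with $S_k=0$, as they have $p_k=0$.
Put $I_k=[L_k,L_{k+1})$ and
\begin{align*}
m_k&=w(L_{k+1}), & b_k&=m_kS_k,\\
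d_k&=w(L_k)-w(L_{k+1}), & c_k&=\int_{I_k}(w-m_k)\,dh .
\end{align*}
Then $0\le w-m_k\le d_k$ on $I_k$, and $p_k=b_k+c_k$ by Lemma~\ref{lem:grs}.
The log-sum inequality for $w=m_k+(w-m_k)$ gives, on $I_k$,
\begin{equation*}
w\log_2\frac{w}{p_k}\le m_k\log_2\frac1{S_k}+(w-m_k)\log_2\frac{d_k}{c_k}.
\end{equation*}
(If $c_k=0$, the last term vanishes almost everywhere on $I_k$.)
Integrating over $I_k$, we get
\begin{equation*}
p_k\log_2\frac1{p_k}\le\int_{I_k}\!w\log_2\frac1w\,dh+b_k\log_2\frac1{S_k}+c_k\log_2\frac{d_k}{c_k}.
\end{equation*}
Every term is non-negative, since $S_k\le1$ and $c_k\le d_kS_k$.
The intervals $I_k$ are disjoint, so summing over $k$ yields
\begin{equation}
\Ent[K]\le\CSD+\sum_k\Bigl(b_k\log_2\frac1{S_k}+c_k\log_2\frac{d_k}{c_k}\Bigr).
\label{eq:split}
\end{equation}

Let $B_k=\sum_{j\ge k}b_j$ and $b=B_1$.
As $B_k\le\sum_{j\ge k}p_j=S_k$,
\begin{align}
\sum_kb_k\log_2\frac1{S_k}&\le\sum_k\int_{B_{k+1}}^{B_k}\log_2\frac1s\,ds\nonumber\\
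&=\int_0^b\log_2\frac1s\,ds=b\log_2\frac eb .
\label{eq:rect}
\end{align}
Finally, $b+\sum_kc_k=1$, and $\sum_kd_k\le w(0)=1$ by telescoping.
Jensen's inequality with the weights $b,c_1,c_2,\dots$ gives
\begin{align}
b\log_2\frac eb+\sum_kc_k\log_2\frac{d_k}{c_k}&\le\log_2\Bigl(e+\sum_kd_k\Bigr)\nonumber\\
&\le\log_2(e+1).
\label{eq:jensen}
\end{align}
Substituting (\ref{eq:rect}) and (\ref{eq:jensen}) into (\ref{eq:split}) proves the theorem.
\end{proof}

\section{The Extremal Example}
\noindent
Goc and Flamich \cite[App.~F]{goc} give a family of width functions for which the constant in Theorem~\ref{thm:upper} is attained in the limit.
We work out this example to show how it matches the proof.

Fix $a,\epsilon\in(0,1)$.
On $\{0,1\}$, let $P(\{1\})=\epsilon$ and $Q=aP+(1-a)\delta_1$.
Then $w$ equals $1$ on $[0,a]$, equals $\epsilon$ on the following interval of length $(1-a)/\epsilon$, and vanishes afterwards.
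Hence $\CSD=(1-a)\log_2(1/\epsilon)$.
GRS stops at its first step with probability $p_1=a+(1-a)\epsilon$, and otherwise waits for the next sample equal to $1$.
Therefore
\begin{equation*}
\Ent[K]=\Ent_b[p_1]+(1-a)(1-\epsilon)\,\Ent_b[\epsilon]/\epsilon .
\end{equation*}
As $\epsilon\to0$ we have $\Ent_b[\epsilon]/\epsilon=\log_2(e/\epsilon)+o(1)$, so
\begin{equation*}
\Ent[K]-\CSD\to(1-a)\log_2\frac e{1-a}+a\log_2\frac1a .
\end{equation*}
This is the left side of (\ref{eq:jensen}) for rectangles of total area $1-a$ and a single cap of area $a$ and height $1$.
It equals $\log_2(e+1)$ at $a=1/(e+1)$, the equality case of Jensen's inequality.

\section{Discussion and Future Work}
\noindent
Both proofs compare the index with a quantization of $H$, whose differential entropy is $\CSD$.
After sorting, the index of any sampler stochastically dominates the quantization of $H$ into cells of length $1$.
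The index of GRS is distributed as the quantization of $H$ into cells whose lengths are the remaining probabilities $S_k$, and the split into rectangles and caps bounds the cost of using these shorter cells.
The example above concerns GRS only.
A natural next question is how far the constant $\log_2(e+1)$ can be lowered by non-causal samplers.

\appendices
\section{Comparison with the Relative Entropy}
\noindent
The arguments here are not new.
The lower bound follows \cite[Lem.~IV.1]{goc}.
The upper bound follows the cross-entropy argument of Li \cite[Thm.~3]{li}, whose test density is the extremal width function of \cite[App.~D]{goc}.

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
Put $D=\CSD\ln2$.
We have $r\ln r=\int_0^r(1+\ln h)\,dh$, and the negative part of the integrand is integrable on $(0,\infty)$.
Fubini's theorem therefore gives
\begin{equation*}
\kappa\ln2=1+\Exp[\ln H].
\end{equation*}

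Let $W$ be the distribution function of $H$.
Since $w$ is non-increasing, $Hw(H)\le W(H)$.
The variable $W(H)$ is uniform on $(0,1)$, so $\Exp[\ln W(H)]=-1$.
Hence $\Exp[\ln H]\le D-1$, which is the lower bound.

For the upper bound we may assume that $\kappa<\infty$ and $D>0$.
For $\alpha\in(0,1)$, the function $h\mapsto\min\{1,(h/\alpha)^{-1/(1-\alpha)}\}$ is a probability density on $(0,\infty)$.
By Gibbs' inequality and $w\le1$,
\begin{align*}
(1-\alpha)D&\le\Exp\bigl[(\ln(H/\alpha))_+\bigr]\\
&\le\Exp[\ln(H/\alpha)]+\int_0^\alpha\ln\frac\alpha h\,dh\\
&=\kappa\ln2-1-\ln\alpha+\alpha .
\end{align*}
Equivalently, $(1-\alpha)(D+1)\le\kappa\ln2-\ln\alpha$.
Taking $\alpha=1/2$ shows that $D+1\le(\kappa+1)\ln4\le2(\kappa+1)$, so $D$ is finite.
Taking $\alpha=1/(D+1)$ then gives
\begin{equation*}
D\le\kappa\ln2+\ln(D+1)\le\kappa\ln2+\ln\bigl(2(\kappa+1)\bigr).
\end{equation*}
Dividing by $\ln2$ completes the proof.
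\end{proof}

\end{document}
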